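# Distribution-aware Tuning for Mean IoU: A Sharp Threshold at 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean Intersection-over-Union (mIoU) is often optimized with a pixel-wise loss whose class parameters are computed from the label distribution and a few validated hyper-parameters. We determine what this recipe can guarantee. For any number $c$ of classes, we give an explicit list of $O(\log(1/\epsilon))$ settings, one of which brings $1-\mathrm{mIoU}$ within a factor $4/3+\epsilon$ of its global optimum. For large $c$, this number of settings is optimal up to a constant. In contrast, every factor strictly between $9/8$ and $4/3$ takes $2^{\Theta(c)}$ settings, and no factor below $9/8$ is possible in general. Without the label distribution, the threshold moves from $4/3$ to $3/2$. Our settings are decoders of a single network, so the guarantee requires no retraining.

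## 1 Introduction

Medical image segmentation assigns each pixel to one of several small structures or to a large background. The result is commonly scored by the mIoU. This is an average of ratios over the whole dataset, so it cannot be written as a sum over pixels.

A popular compromise keeps a pixel-wise learning objective and adapts it to the class frequencies. The margin calibration of Li, Yu and Zhang (2020) is a clear example. It has two margin-offsets per class, all computed from the label distribution and two global hyper-parameters that are left to validation. Their analysis bounds the mIoU of a model in terms of its own training margins. It does not compare the model with the best possible segmentation.

This design raises a question: **once the label distribution is known, how much can a few tuned hyper-parameters achieve?** With one foreground class, a tuned threshold is optimal. With many classes, each class wants its own threshold, the classes compete for pixels, and their frequencies do not reveal how difficult they are.

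In this paper, we answer the question for all pixel-wise losses at once. The answer has three parts:

1. One hyper-parameter guarantees the factor $4/3$ on $1-\mathrm{mIoU}$, with an excess that decays exponentially in the number of values tried.
2. No family with subexponentially many settings does better as the number of classes grows. One hyper-parameter per class reaches $9/8$, the limit for any amount of tuning.
3. Both the label distribution and the way it is used matter. Without it, the threshold is $3/2$. Margin-offsets cannot beat $3/2$ either, even if each is tuned separately.

## 2 Related work

Frequency-dependent margins and logit offsets are standard in imbalanced learning (Cao et al. 2019; Menon et al. 2021; Cortes, Mohri and Zhong 2025). Their guarantees concern the balanced error, which is linear in the confusion matrix once the frequencies are fixed. Li, Yu and Zhang (2020) and Yu et al. (2022) brought such margins to the mIoU. Other objectives relax the metric itself (Cogswell et al. 2014; Berman, Rannen Triki and Blaschko 2018). Eelbode et al. (2020) showed that weighted Hamming similarities do not uniformly approximate the Dice score. Their result compares values of metrics, whereas we compare the predictors that the losses select.

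The closest positive results concern a single ratio. For the binary IoU and F-measure, tuning one threshold or cost reaches the optimum (Koyejo et al. 2014; Parambath, Usunier and Grandvalet 2014). Narasimhan et al. (2015) give consistent multi-class algorithms for concave metrics and for one ratio of linear functions. The mIoU belongs to neither group. We know of no published result that determines how much tuning it needs.

Our proofs borrow several ideas. The linearization of a ratio goes back to Dinkelbach (1967), and inequality (2) uses the quadratic transform of fractional programming (Shen and Yu 2018). The lower bounds follow a principle from online algorithms: a sublinear amount of advice is often worth no more than randomization (Mikkelsen 2016). Our main new ingredient is a way of sharing pixels among competing classes that loses nothing in the approximation factor.

## 3 Our method

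### 3.1 Problem setup and notations

There are $c$ foreground classes and a background class $0$. Let $z$ be a random image together with a uniformly chosen pixel position, and let $y$ be the label there. Pixels within an image may be arbitrarily dependent. Write
$$\eta_k(z)=P(y=k\mid z),\qquad p_k=\mathbb E\,\eta_k ,$$
and assume $p_k>0$ for $k\ge1$. The posterior $\eta$ lies in the simplex $\Delta$ with vertices $e_0,\dots,e_c$. Like Li et al., we treat the label distribution $p$ as known.

A *predictor* is a measurable map $f$ from pixels $z$ to labels. Its IoU for class $k$ is
$$\mathrm{IoU}_k(f)=\frac{a_k}{1+b_k},\qquad a_k=\frac{\mathbb E[\eta_k\mathbb I(f=k)]}{p_k},\qquad b_k=\frac{\mathbb E[(1-\eta_k)\mathbb I(f=k)]}{p_k}. \tag{1}$$
Put $L_k=1-\mathrm{IoU}_k$ and $L=\frac1c\sum_{k=1}^cL_k=1-\mathrm{mIoU}$. The average is over the foreground classes, as in Tables 3 and 4 of Li et al. Let $L^*$ be the infimum of $L$ over all predictors.

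A *rule* is a map $h:\Delta\to\{0,\dots,c\}$, and it gives the predictor $h\circ\eta$. Every non-negative pixel-wise loss $\ell(s,y)$, with any deterministic decoding of its scores $s$, induces a rule. For each $\eta$, take a minimizing sequence of $\sum_y\eta_y\ell(s,y)$, and pass to a subsequence with a constant decoded label $h(\eta)$. On a finitely supported distribution, models with risk arbitrarily close to the minimum then predict $h\circ\eta$. Our lower bounds use only such distributions, so they apply to all these losses.

Each setting of the hyper-parameters therefore gives a rule. A family $H$ of rules, which may depend on $p$ in any way, has **factor $\gamma$** if
$$\inf_{h\in H}L(h\circ\eta)\le\gamma L^*$$
for every data distribution with label distribution $p$. The infimum represents perfect validation.

### 3.2 Theoretical motivation

We first decide how often each class should receive a pixel across the settings. Call a foreground class *active* at $\eta$ if $\eta_k>1/4$. It requests the share
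$$\bar q_k=\frac{4\eta_k-1}{3\eta_k}\in(0,1],$$
and inactive classes request $0$.

At most three classes are active. If exactly three are, their requests sum to $4-\frac13\sum1/\eta_k\le1$, by the inequality between the arithmetic and harmonic means. So the requests can exceed $1$ only when exactly two classes $k,l$ are active. We call this a *conflict*, and split the excess into positive parts by
$$\delta_k+\delta_l=\bar q_k+\bar q_l-1,\qquad \frac{\delta_k\eta_k^3}{p_k}=\frac{\delta_l\eta_l^3}{p_l}.$$
In all other cases $\delta_k=0$. The **quota** of class $k$ is $q_k=\bar q_k-\delta_k$, and $q_0=1-\sum_{k\ge1}q_k$. In a conflict, $q_k=1-q_l\ge1-\bar q_l\ge0$. Hence $q(\eta)$ is a probability vector with at most four non-zero entries.

Next we turn quotas into rules. Let $\nu_\tau=\frac14(\frac34)^{\tau-1}$, and start from the vector $q(\eta)$. For $\tau=1,2,\dots$, let $h_\tau(\eta)$ be the first index of a largest entry, and subtract $\nu_\tau$ from that entry. Before step $\tau$ the entries sum to $4\nu_\tau$, so no entry becomes negative. Their sum tends to zero, and therefore
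$$\sum_{\tau\ge1}\nu_\tau\,\mathbb I(h_\tau(\eta)=k)=q_k(\eta).$$
The index $\tau$ is our only hyper-parameter.

**Theorem 1.** *For every $c$, every data distribution and every posterior estimate $\hat\eta(z)\in\Delta$,*
$$\sum_{\tau\ge1}\nu_\tau L(h_\tau\circ\hat\eta)\le\frac43L^*+\frac73\mathcal E,\qquad\text{where }\ \mathcal E=\frac1c\sum_{k=1}^c\frac{\mathbb E|\hat\eta_k-\eta_k|}{p_k}.$$
*In particular, the family $\{h_1,\dots,h_N\}$ has factor $\frac43\big/\big(1-(3/4)^N\big)$.*

**Proof.** Steps 1 and 2 are written for any $\gamma\ge4/3$, since we will reuse them.

*Step 1: reduction to one pixel.* For $0\le a\le1$, $b\ge0$ and real $j$,
$$\frac a{1+b}\ge\frac{a^2}{a+b}\ge2ja-j^2(a+b), \tag{2}$$
where the middle term is read as $0$ if $a=b=0$. For $t,q,j\in[0,1]$, define
$$
\begin{aligned}
\Psi^{\rm out}(t,q,j)&=(\gamma-1-\gamma j+\gamma j^2)\,t+q\,(2jt-j^2),\\
\Psi^{\rm in}(t,q,j)&=\Psi^{\rm out}(t,q,j)-\gamma j\big(t-j(1-t)\big)\\
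&=(\gamma-1)t-(\gamma-q)(2jt-j^2).
\end{aligned}
$$
Fix any predictor $f^*$, and put $j_k=\mathrm{IoU}_k(f^*)$ and $q_k=q_k(\hat\eta(z))$. Let $\Psi_k(t)$ denote $\Psi^{\rm in}(t,q_k,j_k)$ at pixels where $f^*=k$, and $\Psi^{\rm out}(t,q_k,j_k)$ elsewhere. By (1),
$$\mathbb E\big[(\eta_k-j_k(1-\eta_k))\,\mathbb I(f^*=k)\big]=j_kp_k,$$
so
$$\frac{\mathbb E\,\Psi_k(\eta_k)}{p_k}=\gamma(1-j_k)-1+\frac{\mathbb E[q_k(2j_k\eta_k-j_k^2)]}{p_k}.$$
Apply (2) with $j=j_k$ to each $h_\tau\circ\hat\eta$, and average with the weights $\nu_\tau$. This shows that the last term is at most $\sum_\tau\nu_\tau\mathrm{IoU}_k(h_\tau\circ\hat\eta)$. Averaging over classes gives
$$\gamma L(f^*)-\sum_\tau\nu_\tau L(h_\tau\circ\hat\eta)\ \ge\ \frac1c\,\mathbb E\sum_{k=1}^c\frac{\Psi_k(\eta_k)}{p_k}. \tag{3}$$

*Step 2: a class that receives its request.* Let $\bar q(t)=\max\{0,\gamma-(\gamma-1)/t\}$, with $\bar q(0)=0$. For $\gamma=4/3$ this is the request defined above. We claim that both functions $\Psi$ are non-negative at $q=\bar q(t)$, for every $j$.

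Since $2jt-j^2\le t^2$,
$$\Psi^{\rm in}(t,q,j)\ge(\gamma-1)t-(\gamma-q)t^2, \tag{4}$$
and the right side is non-negative at $q=\bar q(t)$.

If $\bar q(t)=0$, then $\Psi^{\rm out}\ge(3\gamma/4-1)t\ge0$. Otherwise, with $w=1-j/t$,
$$\Psi^{\rm out}(t,\bar q(t),j)=t\big[(\gamma-1)w^2+\gamma jw+\gamma j^2\big].$$
This quadratic form has discriminant $\gamma(4-3\gamma)\le0$, which proves the claim.

*Step 3: conflicts.* Now take $\gamma=4/3$. We show that at every pixel,
$$\sum_{k=1}^c\frac{\Psi_k(\hat\eta_k)}{p_k}\ge0. \tag{5}$$
By Step 2, only the two classes $k,l$ of a conflict need attention. Write $t=\hat\eta_k$ and $u=\hat\eta_l$. Inequality (4) gives
$$\Psi^{\rm in}(u,q_l,j_l)\ge-\delta_lu^2. \tag{6}$$
For the other class,
$$\Psi^{\rm out}(t,q_k,j)=\tfrac t3-2t\big(\tfrac23-q_k\big)j+\big(\tfrac{4t}3-q_k\big)j^2 .$$
The leading coefficient equals $(2t-1)^2/(3t)+\delta_k>0$. Minimizing over real $j$ gives
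$$\Psi^{\rm out}(t,q_k,j_k)\ \ge\ \frac t3-\frac{t^2(2/3-q_k)^2}{4t/3-q_k}\ =\ \delta_kt^2\,\frac{3q_k}{4t-3q_k}.$$
We have $3q_k\ge3(1-\bar q_l)=(1-u)/u\ge t/u$. We also have $4tu\le(t+u)^2\le t+u$. These two facts give, in turn,
$$\frac{3q_k}{4t-3q_k}\ge\frac1{4u-1}\ge\frac tu .$$
By the way the excess was split,
$$\frac{\Psi^{\rm out}(t,q_k,j_k)}{p_k}\ge\frac{\delta_kt^3}{p_ku}=\frac{\delta_lu^2}{p_l}. \tag{7}$$
Inequalities (6) and (7) also hold with $k$ and $l$ exchanged. If $f^*$ chooses one of the two classes, the surplus (7) of the other pays for its deficit (6). If $f^*$ chooses neither, both terms are non-negative. This proves (5).

*Step 4: estimation error.* For fixed $q$ and $j$, both functions $\Psi$ are affine in $t$. Their slopes are $(2j-1)^2/3+2jq$ and $1/3-2j(4/3-q)$, which lie in $[-7/3,7/3]$. By (5), the right side of (3) is therefore at least $-\frac73\mathcal E$. Taking the infimum over $f^*$ proves the first claim.

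For the second, set $\hat\eta=\eta$ and drop the non-negative terms with $\tau>N$. The remaining weights sum to $1-(3/4)^N$. ∎

The next theorem shows that both the constant and the exponential convergence are best possible. It assumes that the background covers at least three quarters of the pixels. In the robotic instrument data of Li et al., it covers 91.2% (Yu et al. 2022).

**Theorem 2.** *Let $p$ be any label distribution with $p_0\ge3/4$.*

*(a) For $0<\epsilon\le1/3$, a family with factor $4/3-\epsilon$ has at least $\exp(c\epsilon^3/3)$ rules.*

*(b) For each $N$ there is a $c_0(N)$ such that, if $c\ge c_0(N)$, no family of $N$ rules has factor $4/3+4^{-N}/36$.*

**Proof.** Given $x_k\in[0,1]$ and $r_k\in(0,3]$, create two pixel types for class $k$:

- a pure type, with posterior $e_k$ and probability $(1-x_k)p_k$;
- a mixed type, with posterior $(e_k+r_ke_0)/(1+r_k)$ and probability $x_k(1+r_k)p_k$.

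The remaining pixels are pure background. This is possible because $p_0\ge3/4$, and the label distribution is $p$. We may let each image consist of pixels of one type.

Say that a rule *accepts* $(k,r)$ if it outputs $k$ at $(e_k+re_0)/(1+r)$. By (1),
$$L_k\ge\frac{x_kr_k}{1+x_kr_k}\ \text{ if it accepts }(k,r_k),\qquad L_k\ge x_k\ \text{ otherwise.} \tag{8}$$
A predictor can attain either value, with a separate choice for each class.

(a) Put $\gamma=4/3-\epsilon$, $x=\epsilon/3$ and $\pi=3x/(1+3x)\ge3\epsilon/4$. Take all $r_k=2$. Independently for each class, set $x_k=1$ with probability $\pi$, and $x_k=x$ otherwise. Some predictor has loss $\ell_k=2/3$ in the first case and $\ell_k=x$ in the second. Thus $\mathbb E\ell_k=\pi$.

Fix a rule, let $B_k$ be its lower bound in (8), and put $Z_k=B_k-\gamma\ell_k$. If the rule does not accept $(k,2)$, then $\mathbb EB_k=\frac43\pi$. If it does, then
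$$\mathbb EB_k=\frac{2x+2x/(1+2x)}{1+3x}\ge\frac43\pi(1-x).$$
In both cases $\mathbb EZ_k\ge\frac59\pi\epsilon$.

Moreover, $|Z_k|\le1/3$ when $x_k=1$, and $|Z_k|\le x$ otherwise. So $\mathbb EZ_k^2\le\pi/9+\pi x/3\le4\pi/27$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get
$$\mathbb E\,e^{-2\epsilon Z_k}\le\exp\big(-\tfrac{14}{27}\pi\epsilon^2\big)\le\exp(-\epsilon^3/3).$$
By independence and Markov's inequality, $P(\sum_kZ_k\le0)\le\exp(-c\epsilon^3/3)$. If there are fewer than $\exp(c\epsilon^3/3)$ rules, some outcome has $\sum_kZ_k>0$ for all of them. On that distribution, every rule has $L>\gamma L^*$.

(b) Let $M=2^N$ and $d=1/(2M^2)$, and consider the grid $\{2,2+d,\dots,2+Md\}$. The *signature* of class $k$ lists, for each grid point $r$, the set of rules that accept $(k,r)$. The number of signatures is bounded in terms of $N$. So for any $n$, if $c$ is large enough, $n+1$ classes share a signature. The grid has $2^N+1$ points, so two points $r<r'$ have the same accepting set $A$ in this signature.

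Put $\xi=1/((1+r)(r'-1))$. Give one of these classes $(x_k,r_k)=(1,r)$, and give the other $n$ classes $(\xi/n,r')$. All remaining classes get $x_k=0$. Then
$$cL^*\le S:=\frac r{1+r}+\xi.$$
By (8), a rule outside $A$ has $cL\ge1+\xi=S+\frac1{1+r}$. A rule in $A$ has
$$cL\ge\frac r{1+r}+\frac{\xi r'}{1+\xi r'/n},$$
which tends to the same value as $n\to\infty$. The resulting lower bound on the factor tends to
$$1+\frac1{(1+r)S}=1+\frac1{r+1/(r'-1)}.$$
With $v=r'-2\le Md$, we have $1/(r'-1)\le1-v+v^2$ and $v^2\le d/2$. Hence $r+1/(r'-1)\le3-d/2$, and the limit strictly exceeds $4/3+d/18=4/3+4^{-N}/36$. There are finitely many pairs $r<r'$, so one $n$ depending only on $N$ suffices. ∎

The proof of (a) counts only the distinct acceptance patterns at the $c$ points $(k,2)$, so it also applies to real hyper-parameters. Suppose each acceptance is decided by the sign of a polynomial of degree at most $D$ in $m\le c$ hyper-parameters. There are then at most $(8eDc/m)^m$ patterns (Warren's bound, in the form of Goldberg and Jerrum 1995). For fixed $D$ and $\epsilon$, the factor $4/3-\epsilon$ thus requires $m=\Omega(c)$.

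One hyper-parameter per class does cross the threshold. For $s\in[0,1]^c$, let the rule $g_s$ give class $k$ the score $(2s_k\eta_k-s_k^2)/p_k$, give the background the score $0$, and output a label with the largest score.

**Theorem 3.** *For every $p$ and every integer $n\ge1$, the $(n+1)^c$ rules $g_s$ with $s\in\{0,\frac1n,\dots,1\}^c$ have factor $9/8+1/n$. If two foreground classes have equal frequency, no family of rules has a factor below $9/8$.*

**Proof.** Fix a predictor $f^*$ with quantities $a_k,b_k$ as in (1). Let $P_k=a_k/(a_k+b_k)$ be its precision, with $P_k=0$ if $a_k=0$. Let $s_k$ be a nearest grid point to $P_k$. Then $|s_k-P_k|\le\min\{P_k,1-P_k,\frac1{2n}\}$, so $(s_k-P_k)^2\le P_k(1-P_k)/n$.

Apply (2) with $j=s_k$ to $g_s\circ\eta$. Summed over $k$, the lower bounds equal the expected score of the chosen label. This is at least the expected score of the label chosen by $f^*$. Thus
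$$
\begin{aligned}
\sum_k\mathrm{IoU}_k(g_s\circ\eta)&\ge\sum_k\big[a_kP_k-(a_k+b_k)(s_k-P_k)^2\big]\\
&\ge\sum_k\Big[a_kP_k-\frac{L_k(f^*)}n\Big],
\end{aligned}
$$
where we used $a_k(1-P_k)\le1-P_k\le L_k(f^*)$.

It remains to show $1-a_kP_k\le\frac98L_k(f^*)$. This is clear if $a_k=0$. Otherwise put $v=\sqrt{a_kP_k}$. Then $1/\mathrm{IoU}_k(f^*)=1/a_k+1/P_k-1\ge2/v-1$, so $L_k(f^*)\ge2(1-v)/(2-v)$. Hence
$$1-v^2\le\frac{(1+v)(2-v)}2L_k(f^*)\le\frac98L_k(f^*).$$

For the converse, let $p_1=p_2$. Take two pixel types, each with probability $p_1$ and posterior $(e_1+e_2)/2$, and make all other classes pure. Labeling the two types $1$ and $2$ gives both classes IoU $1/3$, so $cL^*\le4/3$. A rule must label the two types alike, so $cL\ge3/2$. ∎

Theorems 1–3 together give the following picture.

**Corollary 3.1.** *Let $N_c(\gamma)$ be the least number of settings that suffices for factor $\gamma$ at every label distribution with $c\ge2$ foreground classes. Then:*

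- $\sup_cN_c(4/3+\epsilon)=\Theta(\log(1/\epsilon))$ *as $\epsilon\to0$;*
- $N_c(\gamma)=2^{\Theta(c)}$ *for each fixed $\gamma\in(9/8,4/3)$;*
- *no family suffices for $\gamma<9/8$.*

### 3.3 A practical implementation

We train one network with cross-entropy and let $\hat\eta$ be its softmax output. By Pinsker's inequality, $\mathcal E$ tends to zero with the excess cross-entropy. We then decode $n$ independent validation images with $h_1,\dots,h_N$, and keep the decoder $\hat h$ with the highest validation mIoU, reading $0/0$ as $1$.

**Theorem 4.** *In expectation over the validation images,*
$$\mathbb E\,L(\hat h\circ\hat\eta)\le\frac{\frac43L^*+\frac73\mathcal E}{1-(3/4)^N}+\frac4c\sum_{k=1}^c\sqrt{\frac N{np_k}}.$$

**Proof.** Fix a decoder and a class $k$. Let $I$ and $U\ge p_k$ be the expected fractions of an image in the intersection and the union, and let $\hat I,\hat U$ be their validation averages. The fractions lie in $[0,1]$, so both averages have variance at most $U/n$. With $J=I/U$ and $\hat J=\hat I/\hat U$,
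$$U(\hat J-J)=\hat J(U-\hat U)+(\hat I-I).$$
Hence $\|\hat J-J\|_2\le2/\sqrt{np_k}$. The validation mIoU of each decoder therefore has root-mean-square error at most $\beta=\frac2c\sum_k(np_k)^{-1/2}$. The largest of the $N$ errors has expectation at most $\sqrt N\beta$, and selection loses at most twice this amount. Theorem 1 completes the proof. ∎

### 3.4 Complexity analysis

Finding the active classes of a pixel takes $O(c)$ arithmetic operations, as does the usual argmax. The quota vector has at most four non-zero entries, so all $N$ decoders together cost a further $O(N)$ operations per pixel. The training cost is unchanged.

## 4 Comparisons and analysis

We compare worst-case guarantees and report no experiments.

### 4.1 Tuning without the label distribution

Our rules use $p$ only to settle conflicts. This use cannot be removed. Call a family *blind* if it does not depend on $p$, and require its factor to hold for all $p$.

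**Theorem 5.** *For every $c$ and $N$, some blind family of $N$ rules has factor $\frac32\big/\big(1-(3/4)^N\big)$. For $0<\epsilon\le1/2$, every blind family with factor $3/2-\epsilon$ has at least $\exp((c-1)\epsilon^2)$ rules.*

**Proof.** Use the quotas $\bar q(\eta_k)$ of Step 2 with $\gamma=3/2$. Each is at most $1$ and is positive only if $\eta_k>1/3$, so at most two are positive. Two positive quotas sum to $3-\frac12(1/\eta_k+1/\eta_l)\le1$. There are thus no conflicts. We build the rules from the quotas as before, and Steps 1 and 2 give the first claim.

For the second, assume $c\ge2$ and form $n=\lfloor c/2\rfloor$ pairs of classes. Each pair $\{k,l\}$ gets a mixed type with posterior $(e_k+e_l)/2$ and a small probability $\xi$. One member of the pair, chosen by a fair coin, also gets a pure type with probability $1/(2c)$. Call the other member *rare*. Any unpaired class and the background are pure. Giving every mixed type to its rare class shows that $cL^*\le n/2+nc\xi$.

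If a rule gives $W$ of the mixed types to their rare classes, it has $cL\ge n-W/2$. Hoeffding's inequality gives $P(W\ge n(\frac12+\epsilon))\le e^{-2n\epsilon^2}$. With fewer than $e^{2n\epsilon^2}$ rules, some outcome has $W<n(\frac12+\epsilon)$ for every rule. For small enough $\xi$, all rules then have $L>(3/2-\epsilon)L^*$. Finally, $2n\ge c-1$. ∎

### 4.2 Tuning the margin-offsets

Let $\lambda_k=s_k-\max_{l\ne k}s_l$ and $\varphi_\rho(\lambda)=\log_2(1+2^{\rho-\lambda})$. The final loss of Li et al. has conditional risk $\sum_kF_k(\lambda_k)$, where
$$F_k(\lambda)=\eta_k\,\varphi_{\rho_k^+}(\lambda)+(1-\eta_k)\,\varphi_{\rho_k^-}(-\lambda).$$
Here $\rho_k^+,\rho_k^-\ge0$ are the two margin-offsets of class $k$, and the prediction is a label with the largest score.

**Theorem 6.** *For every $p$ with $p_0\ge3/4$, there is a distribution with $L^*\le2/3$ on which, for every choice of non-negative offsets, every rule induced by this loss has $L=1$.*

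**Proof.** Take all $(x_k,r_k)=(1,2)$ in the construction of Theorem 2, so that $L^*\le2/3$. It suffices to show that each mixed type is labeled as background.

Each $F_l$ is smooth and convex. With $\sigma(\rho)=2^\rho/(1+2^\rho)\in[\frac12,1)$,
$$F_l'(0)=(1-\eta_l)\sigma(\rho_l^-)-\eta_l\sigma(\rho_l^+).$$
At a mixed type, $\eta_l\le1/3$ for $l\ge1$ and $\eta_0=2/3$. So $F_l'(0)>0$ for $l\ge1$, and $F_0'(0)<0$. Choose $\kappa>0$ such that each foreground $F_l$ strictly increases on $[-\kappa,\infty)$ and $F_0$ decreases on $(-\infty,\kappa]$.

Suppose a foreground class $i$ has the largest score, so that $\lambda_i\ge0\ge\lambda_0$. Replace the scores by $s_0'=0$ and $s_l'=\min\{\lambda_l,-\kappa\}$. The new margins are $\lambda_0'=\kappa$ and $\lambda_l'=s_l'$. No term of the risk increases, and the $i$-th term falls by at least $F_i(0)-F_i(-\kappa)>0$. Thus every minimizing sequence eventually predicts the background. The argument holds whether or not the sum includes $F_0$. ∎

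Theorem 6 concerns population minimizers, so it does not contradict the finite-sample gains reported by Li et al. It shows that no tuning of the offsets guarantees a factor below $3/2$. Eight of our decoders already guarantee $1.482$. Table 1 summarizes the comparison.

**Table 1.** Best factor on $1-\mathrm{mIoU}$ as $c\to\infty$, in the worst case over label distributions.

| Family | Number of settings $N$ | Factor |
|---|---|---|
| Margin calibration | unrestricted | at least $3/2$ |
| Blind rules | $N\to\infty$, $\log N=o(c)$ | exactly $3/2$ |
| Distribution-aware rules | $N\to\infty$, $\log N=o(c)$ | exactly $4/3$ |
| Distribution-aware rules | unrestricted | exactly $9/8$ |

## 5 Conclusion

We have determined what tuning adds to a distribution-aware pixel-wise loss. A short list of decoders brings $1-\mathrm{mIoU}$ within almost $4/3$ of the global optimum for any number of classes, and any fixed improvement on $4/3$ needs exponentially many settings. The lower bounds do not cover losses that couple pixels, such as Dice or Lovász-softmax. The exact exponential growth rate of $N_c(\gamma)$ between $9/8$ and $4/3$ remains open.
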